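# Bayesian consistency and the agreement of posteriors from overlapping samples

Claude

*Autonomous unpublished manuscript*

## Summary

Two Bayesians use the same prior, which has the true density in its Kullback–Leibler support. Each has $n$ observations, of which all but $m$ are shared. For every fixed $m\ge1$, we show that their posteriors merge in total variation, in probability, if and only if the posterior is Hellinger-consistent in probability. This follows from two-sided finite-sample bounds. When $m/\log n\to\infty$, we obtain three almost sure results: a sharp lower bound on the Kullback–Leibler divergence between the posteriors, a sharp exponential bound on the mass they have in common away from the truth, and a necessary and sufficient condition for strong consistency in terms of an observable statistic. These results strengthen a theorem of Walker, Lijoi and Prünster, which concerns the case $m=n$.

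*Some key words:* Bayesian consistency; Data tracking; Hellinger distance; Kullback–Leibler divergence; Merging of opinions; Stability.

## 1. Introduction

Schwartz (1965) proved that a prior is weakly consistent at every density $f_0$ in its Kullback–Leibler support. The counterexample of Barron et al. (1999) shows that Hellinger consistency needs more, and sufficient conditions were given in that paper, in Ghosal et al. (1999) and in Walker (2004). Conditions that are also necessary are known for consistency at an exponential rate (Barron, 1988; Xing & Ranneby, 2008), which is a strictly stronger property (Choi & Ramamoorthi, 2008). More recently, Bariletto & Walker (2025) derived a necessary condition for inconsistency under a boundedness assumption on likelihood ratios. Bariletto & Walker (2026) obtained consistency from sets, selected by the posterior, whose members cannot track the data.

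Consistency has long been linked to agreement between Bayesians. Blackwell & Dubins (1962) and Diaconis & Freedman (1986) consider different priors and common data. Walker et al. (2005) consider instead a common prior and two independent samples of size $n$. Their Theorem 1 says that, under the Kullback–Leibler support condition, Hellinger inconsistency forces the divergence between the two posteriors, averaged over the first sample, to exceed $n\delta$ infinitely often, almost surely, for some $\delta>0$. We know of no later strengthening. The theorem requires the samples to have nothing in common, and it does not identify $\delta$. Its conclusion can also hold for consistent priors, so it does not characterise inconsistency.

Related ideas appear in learning theory, where insensitivity to the replacement of one observation is linked to generalisation and to learnability (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Aminian et al. (2021) identify the expected generalisation error of a Gibbs posterior with a symmetrised Kullback–Leibler information. Perlaza & Zou (2024) write it as an expected divergence between posteriors from independent samples. These identities concern the difference between empirical and population losses, whereas we are concerned with the distance of the posterior from $f_0$.

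In this paper the two Bayesians share all but $m$ observations. Theorem 1 shows that, even for $m=1$, the root mean square Hellinger distance between their posteriors equals the root mean square posterior error, up to a factor of two and a remainder that vanishes under the support condition. Theorems 2 and 3 assume the support condition and $m/\log n\to\infty$. Theorem 2 removes the expectation from the result of Walker et al. (2005), finds the sharp constant, and shows that the posteriors become mutually singular outside every Hellinger neighbourhood of $f_0$. Theorem 3 characterises strong consistency, exponential or not, through a statistic that does not involve $f_0$. No entropy, testing or summability condition is assumed. We close with a family of priors which attains the constants in Theorem 2 and shows that the growth condition on $m$ cannot simply be dropped.

## 2. Notation and preliminary facts

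Let $\mathbb X$ be a complete separable metric space with a $\sigma$-finite Borel measure $\lambda$. Let $\mathbb F$ be the set of probability densities with respect to $\lambda$, with the Borel $\sigma$-algebra of the Hellinger distance

$$d_H(f,g)=\Big\{\int(f^{1/2}-g^{1/2})^2\,d\lambda\Big\}^{1/2}.$$

We take versions for which $f(x)$ is jointly measurable in $(f,x)$. We also write $d_H$ for the Hellinger distance between probability measures on any space, and $D_K(P,Q)$ for the Kullback–Leibler divergence. Recall that $d_H^2\le D_K$.

The distribution with density $f$ is $P_f$, and $P_f\phi=\int\phi f\,d\lambda$. The true density is $f_0$, with distribution $P_0$, and $E$ denotes expectation over observations drawn from $P_0$. Put $r_f=f/f_0$, with $r_f=\infty$ where $f_0=0$, and

$$a(f)=\int(ff_0)^{1/2}d\lambda=1-\tfrac12d_H^2(f,f_0),\qquad A_\varepsilon=\{f:d_H(f,f_0)<\varepsilon\}.$$

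For a prior $\Pi$ and independent observations $X_1,X_2,\ldots$ from $P_0$, the posterior is

$$\Pi_n(df)=\frac{R_n(f)\Pi(df)}{I_n},\qquad R_n(f)=\prod_{i=1}^nr_f(X_i),\qquad I_n=\int R_n\,d\Pi .$$

The prior is strongly consistent at $f_0$ if $\Pi_n(A_\varepsilon^c)\to0$ almost surely for every $\varepsilon>0$. It is consistent in probability if the convergence holds in probability.

For every measurable $G\ge0$, Fubini's theorem gives

$$E\int G(f,X_1,\ldots,X_n)R_n(f)\,\Pi(df)\le\int P_f^nG(f,\cdot)\,\Pi(df).\tag{1}$$

Let $K_\varepsilon=\{f:D_K(P_0,P_f)<\varepsilon\}$. We write $f_0\in S_K(\Pi)$ if $\Pi(K_\varepsilon)>0$ for all $\varepsilon>0$. In that case, by Lemma 4 of Barron et al. (1999), for every $\beta>0$,

$$I_n\ge e^{-n\beta}\quad\text{for all large }n,\text{ almost surely.}\tag{2}$$

The quantity $\kappa_n=-E\log I_n$ is the divergence between $P_0^n$ and the Bayesian marginal distribution of the sample. Restricting the integral $I_n$ to $K_\varepsilon$ and applying Jensen's inequality gives, as in Barron (1987),

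$$0\le\kappa_n\le n\varepsilon-\log\Pi(K_\varepsilon).\tag{3}$$

Thus $f_0\in S_K(\Pi)$ implies that $\kappa_n$ is finite and that $\kappa_n/n\to0$.

To describe the two Bayesians, fix a nonempty set $T$ of positive integers, and let $(X_i')$ be an independent copy of $(X_i)$. The first Bayesian observes $X_1,X_2,\ldots$. The second observes the same sequence with $X_i$ replaced by $X_i'$ for $i\in T$. Their posteriors after $n$ observations are $\Pi_n^{(1)}=\Pi_n$ and $\Pi_n^{(2)}$.

Let $m=m_n$ be the number of elements of $T$ not exceeding $n$, where $n$ is large enough that $m\ge1$. We denote by $Y=(Y_1,\ldots,Y_m)$ the observations seen only by the first Bayesian, and by $Z=(Z_1,\ldots,Z_m)$ those seen only by the second. The setting of Walker et al. (2005) is $T=\mathbb N$.

## 3. Inconsistency and disagreement

### 3·1. *A single unshared observation*

We measure the error of the posterior and the disagreement between the Bayesians by

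$$\rho_n^2=E\int d_H^2(f,f_0)\,\Pi_n(df),\qquad \sigma_n^2=E\,d_H^2(\Pi_n^{(1)},\Pi_n^{(2)}).$$

Define also

$$H_n^2=2E\int\{1-a(f)^{2m}\}\,\Pi_n(df),\qquad \delta_n^2=\frac{\kappa_n}{\lfloor n/m\rfloor}.$$

Since $1-a\le1-a^{2m}\le2m(1-a)$ on $[0,1]$, we have $\rho_n^2\le H_n^2\le2m\rho_n^2$.

**Theorem 1.** *For every prior with $\kappa_n<\infty$ and every $1\le m\le n$,*

$$H_n-2\delta_n\le\sigma_n\le2^{1/2}H_n+2\delta_n,\tag{4}$$

*and $\sigma_n\ge\rho_n-(\kappa_n/n)^{1/2}$. In particular, when $m=1$,*

$$\rho_n-(\kappa_n/n)^{1/2}\le\sigma_n\le2\rho_n+2(\kappa_n/n)^{1/2}.\tag{5}$$

*If $f_0\in S_K(\Pi)$ and $T$ is finite, then $\Pi$ is consistent in probability at $f_0$ if and only if the total variation distance between $\Pi_n^{(1)}$ and $\Pi_n^{(2)}$ tends to zero in probability.*

All theorems are proved in the Appendix.

Under the support condition, then, a prior that is not consistent in probability keeps two Bayesians apart even if they differ only in their first observation. The bounds also characterise rates. Suppose that $\Pi(K_{\varepsilon_n^2})\ge\exp(-n\varepsilon_n^2)$ and $m=1$. By (3) and (5), $\rho_n=O(\varepsilon_n)$ if and only if $\sigma_n=O(\varepsilon_n)$.

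The explanation is a precise form of the data tracking described by Walker et al. (2005). Draw $f$ from the first posterior. Conditionally on $f$, an observation that was used to form this posterior is approximately distributed according to $f$, whereas one that was not used is distributed according to $f_0$. Hence $(Y_1,Z_1)$ looks like a draw from $P_f\times P_0$. If $f$ comes from the second posterior, the same pair looks like a draw from $P_0\times P_f$. When $f$ is far from $f_0$, the pair therefore carries information about which posterior produced $f$, and the posteriors cannot be close.

### 3·2. *The rate at which opinions separate*

For almost sure statements we assume that

$$f_0\in S_K(\Pi),\qquad m_n/\log n\to\infty.\tag{6}$$

This allows the proportion of unshared observations to vanish.

For $M\ge1$, let $\ell_f$ be $\log r_f$ truncated to $[-M,M]$, and put

$$J_M(f)=\int(f-f_0)\,\ell_f\,d\lambda .$$

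As $M\to\infty$, this increases to $D_K(P_f,P_0)+D_K(P_0,P_f)$. Since $|\tanh(x/2)|\le\min(|x|,1)$,

$$d_H^2(f,f_0)\le\int\frac{(f-f_0)^2}{f+f_0}\,d\lambda\le J_M(f)\le M\|f-f_0\|_1\le 2M\,d_H(f,f_0).\tag{7}$$

We write $\Pi_n^{(1)}\wedge\Pi_n^{(2)}$ for the largest measure that is bounded above by both posteriors.

**Theorem 2.** *Assume (6).*

(a) *For every $M\ge1$, almost surely,*

$$\liminf_{n\to\infty}\Big\{\frac1{m_n}D_K(\Pi_n^{(2)},\Pi_n^{(1)})-\int J_M(f)\,\Pi_n^{(2)}(df)\Big\}\ge0.\tag{8}$$

*If $P_0(|\log r_f|\le M)=1$ for $\Pi$-almost every $f$, the expression in braces tends to zero almost surely.*

(b) *For every $\varepsilon\in(0,2^{1/2})$, almost surely,*

$$\limsup_{n\to\infty}\frac1{m_n}\log\,(\Pi_n^{(1)}\wedge\Pi_n^{(2)})(A_\varepsilon^c)\le2\log(1-\varepsilon^2/2).\tag{9}$$

To compare this with the earlier theorem, let $c=\limsup_n\int d_H^2(f,f_0)\Pi_n(df)$. By the Hewitt–Savage law, used for the same purpose by Bariletto & Walker (2025), $c$ is almost surely constant. It is positive exactly when $\Pi$ is not strongly consistent. By (7) and (8), for every $\delta<c$,

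$$D_K(\Pi_n^{(2)},\Pi_n^{(1)})>m_n\delta\quad\text{infinitely often, almost surely.}$$

When $T=\mathbb N$, fix the second sample and a subsequence along which $\int d_H^2(f,f_0)\Pi_n^{(2)}(df)\to c$. Applying Fatou's lemma over the first sample in (8) then gives Theorem 1 of Walker et al. (2005), with any $\delta<c$.

With uniformly bounded log-likelihood ratios, part (a) and (7) also give a converse: strong consistency is equivalent to $D_K(\Pi_n^{(2)},\Pi_n^{(1)})=o(m_n)$ almost surely. Some restriction is needed for this.

*Example* 1: *Uniform densities.* Let the model consist of the uniform densities on $(0,\theta)$, with a positive continuous prior density for $\theta$, and take $T=\mathbb N$. The prior is strongly consistent at each member of the model. However, $D_K(\Pi_n^{(2)},\Pi_n^{(1)})=\infty$ whenever the first sample has the larger maximum. Its expectation over the first sample is therefore infinite for every $n$.

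Part (b) concerns disagreement about probabilities of sets, which a large divergence does not imply. It shows that the total variation distance between the posteriors is at least

$$\max_{j=1,2}\Pi_n^{(j)}(A_\varepsilon^c)-\{1-\varepsilon^2/2+o(1)\}^{2m_n}.$$

Any mass that one Bayesian places away from $f_0$ is almost entirely in places ignored by the other.

### 3·3. *A criterion for strong consistency*

For independent samples, even regular parametric posteriors fail to merge in total variation. A criterion covering the whole range (6) therefore needs a different measure of disagreement. We compare the density values that the two Bayesians assign to the observations seen only by the first:

$$S_n=\frac1m\sum_{i=1}^m\iint\frac{|f(Y_i)-g(Y_i)|}{f(Y_i)+g(Y_i)}\,\Pi_n^{(1)}(df)\,\Pi_n^{(2)}(dg),$$

where $0/0=0$. We also consider

$$G_n=\iint\|f-g\|_1\,\Pi_n^{(1)}(df)\,\Pi_n^{(2)}(dg).$$

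Neither statistic involves $f_0$.

**Theorem 3.** *Assume (6).*

(a) *Almost surely,*

$$\frac14\sum_{j=1}^2\int d_H^2(f,f_0)\,\Pi_n^{(j)}(df)-o(1)\le S_n\le2\sum_{j=1}^2\int d_H(f,f_0)\,\Pi_n^{(j)}(df)+o(1).\tag{10}$$

*Hence $\Pi$ is strongly consistent at $f_0$ if and only if $S_n\to0$ almost surely.*

(b) *If moreover $\liminf m_n/n>0$, then, almost surely,*

$$\max_{j=1,2}\int\|f-f_0\|_1\,\Pi_n^{(j)}(df)-o(1)\le G_n\le\sum_{j=1}^2\int\|f-f_0\|_1\,\Pi_n^{(j)}(df).\tag{11}$$

*In this case strong consistency is also equivalent to $G_n\to0$ almost surely.*

These criteria concern the posterior, so they do not replace entropy conditions as a way of checking a prior before sampling. On the other hand they are exact, and they cover priors that are consistent at a subexponential rate.

## 4. Sharpness and scope

The following construction uses the idea of Barron et al. (1999): rough densities that average to $f_0$ compete with very little prior mass near $f_0$. We use parity constraints because they make the posteriors explicit.

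*Example* 2: *Parity densities.* Let $\mathbb X=\{0,1\}^{\mathbb N}\cup\{*\}$, and let $\lambda$ be fair coin-tossing measure plus a unit mass at $*$. Let $f_0$ be the indicator of $\{0,1\}^{\mathbb N}$. Split the digits of $x$ into disjoint blocks, the $k$th consisting of a vector $u_k(x)\in\{0,1\}^{N_k}$ and one digit $v_k(x)$. All linear algebra below is modulo 2. Fix $t\in(0,1]$, and let level $k$ consist of the densities

$$f_{k,s}=f_0\,\{1+t(-1)^{v_k+s\cdot u_k}\},\qquad s\in\{0,1\}^{N_k}.$$

For $j\ge1$, let $g_j$ equal $e^{-1/j}$ on $\{0,1\}^{\mathbb N}$ and $1-e^{-1/j}$ at $*$. Up to normalisation, the prior gives mass $e^{-j^2}$ to $g_j$ and spreads mass $1/k!$ uniformly over level $k$.

Since $D_K(P_0,P_{g_j})=1/j$, we have $f_0\in S_K(\Pi)$. Since $j^2+n/j\ge(j^2+n^{2/3})/2$, the $g_j$ have total unnormalised posterior weight

$$\sum_{j\ge1}e^{-j^2-n/j}\le\exp(-n^{2/3}/2).\tag{12}$$

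Let $\bar R_k$ be the average of $R_n$ over level $k$. We use three elementary facts.

* If the vectors $u_k(X_i)$, $i\le n$, are linearly independent, then $\bar R_k=1$. Indeed, for uniform $s$, the products $s\cdot u_k(X_i)$ are then independent fair digits.
* A collection of $p$ independent uniform vectors in $\{0,1\}^{N_k}$ is linearly dependent with probability at most $2^{p-N_k}$.
* If $t=1$, then $R_n(f_{k,s})=2^n$ when $s$ solves the $n$ equations $s\cdot u_k(X_i)=v_k(X_i)$, and $R_n(f_{k,s})=0$ otherwise. Hence $\mathrm{pr}(\bar R_k>0)\le2^{N_k-n}$.

First take $N_k=k^2$ and $t<1$. With $k=\lceil(2n)^{1/2}\rceil$, the Borel–Cantelli lemma gives $\bar R_k=1$ for all large $n$, almost surely. As $\log k!=o(n^{2/3})$, (12) shows that the posterior mass of the $g_j$ vanishes. The log-likelihood ratios are bounded by $M=\max\{1,-\log(1-t)\}$. Under (6), Theorem 2(a) therefore gives

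$$\frac1{m_n}D_K(\Pi_n^{(2)},\Pi_n^{(1)})\to\frac t2\log\frac{1+t}{1-t}$$

almost surely. Thus (8) is attained by an inconsistent prior.

Next take $N_k=8^k$, $t=1$ and $n=N_k/4$. Outside an event of probability at most $2k2^{-n/2}+2^{1-2n}$, every level below $k$ has zero likelihood for both Bayesians, and at every level from $k$ onwards the vectors of all $n+m$ observations are linearly independent. These probabilities are summable in $k$. By (12), both posteriors therefore give mass $1-o(1)$ to level $k$, almost surely.

Within that level the posteriors are uniform on two sets of $2^{N_k-n}$ solutions, of which $2^{N_k-n-m}$ are common. Their common mass on level $k$ is thus $\{1-o(1)\}2^{-m}$. Since $a(f_{k,s})=2^{-1/2}$, equality holds in (9) for $\varepsilon^2=2-2^{1/2}$ and any $T$ satisfying (6). If instead $T$ is finite, $\sigma_n^2$ and $H_n^2$ both tend to $2(1-2^{-m})$ along these sample sizes. So the coefficient of $H_n$ in the lower bound of (4) cannot be increased.

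Finally take $N_k=k^2$, $t=1$ and $n=k^2$, and suppose that $m_n\le\frac12\log_2n$ for large $n$. Since $\sum_k\sum_{l\ne k}2^{-|l^2-k^2|}<\infty$, almost surely for large $k$ both Bayesians have $\bar R_l=0$ for $l<k$ and $\bar R_l=1$ for $l>k$. Let $E_k$ be the event that their two square linear systems at level $k$ are nonsingular and have the same solution.

Each matrix is nonsingular with probability $\prod_{i\le n}(1-2^{-i})>1/4$. Given the shared rows, the matrices are independent and identically distributed, so both are nonsingular with probability at least $1/16$. Given the matrices and the first sample, the first solution satisfies the $m$ new equations with probability $2^{-m}$. Hence $\mathrm{pr}(E_k)\ge1/(16k)$ for large $k$.

The $E_k$ depend on disjoint blocks of digits, so they are independent and infinitely many of them occur. Along that subsequence, both posteriors give mass $1-o(1)$ to one and the same $f_{k,s}$. Both (9) and the lower bound in (10) then fail. The logarithmic scale in (6) therefore cannot be lowered for these inequalities.

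The last part of Example 2 concerns the inequalities, not the equivalence in Theorem 3(a). When $m_n=O(\log n)$, we do not know whether a prior that is consistent in probability, but not strongly consistent, must produce disagreement infinitely often.

The proofs of (8)–(11) do not use the fact that the prior is common. These inequalities remain true for two different priors, provided that each has $f_0$ in its Kullback–Leibler support.

## Appendix

### *Proofs*

Two lemmas make the description of data tracking in §3·1 precise. Both transfer properties from the Bayesian joint distribution to the true one, an idea found in Barron (1988) and developed by Kleijn (2021). The first uses the superadditivity argument of Csiszár (1984). The second uses a comparison of sampling with and without replacement, in the spirit of Hoeffding (1963).

**Lemma A1.** *Let $\kappa_n<\infty$ and, given the data, draw $f$ from $\Pi_n$. Let $\bar\Pi$ be the law of $f$, and let $\nu$ be the joint law of $f$ and any $m$ specified observations. Put $\bar\nu(df,dy)=\bar\Pi(df)P_f^m(dy)$. Then $d_H^2(\nu,\bar\nu)\le\kappa_n/\lfloor n/m\rfloor$.*

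*Proof.* Let $\mu$ be the law of $(f,X_1,\ldots,X_n)$, and let $Q(df,dx)=\Pi(df)P_f^n(dx)$. Then $\mu\ll Q$ and $d\mu/dQ=1/I_n$ holds $\mu$-almost surely, so $D_K(\mu,Q)=\kappa_n$. If $\mu_f$ is the conditional law of the sample given $f$, the chain rule yields

$$\kappa_n=D_K(\bar\Pi,\Pi)+\int D_K(\mu_f,P_f^n)\,\bar\Pi(df).$$

The posterior is symmetric in the observations, so $\mu_f$ is exchangeable for $\bar\Pi$-almost every $f$. Let $\nu_f$ be its $m$-dimensional marginal. The divergence from a product measure is at least the sum of the divergences of the marginals on disjoint blocks. Hence

$$D_K(\mu_f,P_f^n)\ge\lfloor n/m\rfloor D_K(\nu_f,P_f^m).$$

Integrating gives $\kappa_n\ge\lfloor n/m\rfloor D_K(\nu,\bar\nu)$, and $d_H^2\le D_K$ completes the proof. □

*Proof of Theorem* 1. Let $\nu^{(j)}$ be the law of $(f,Y,Z)$ when $f$ is drawn from $\Pi_n^{(j)}$ given both samples. Since $Z$ is independent of the first sample and $Y$ of the second,

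$$\nu^{(1)}=\nu(df,dy)P_0^m(dz),\qquad\nu^{(2)}=\nu(df,dz)P_0^m(dy).$$

Define $\bar\nu^{(j)}$ in the same way with $\bar\nu$ in place of $\nu$. Lemma A1 gives $d_H(\nu^{(j)},\bar\nu^{(j)})\le\delta_n$. The affinity between $P_f^m\times P_0^m$ and $P_0^m\times P_f^m$ is $a(f)^{2m}$, so $d_H(\bar\nu^{(1)},\bar\nu^{(2)})=H_n$.

Now $\sigma_n$ is the Hellinger distance between the two joint laws of $f$ and both samples. Passing to marginals cannot increase this distance, so

$$\sigma_n\ge d_H(\nu^{(1)},\nu^{(2)})\ge H_n-2\delta_n.$$

Next retain only $(f,Y_1)$. Under $\nu^{(2)}$ its law is $\bar\Pi\times P_0$. Under $\nu^{(1)}$, by Lemma A1 with $m=1$, its law is within $(\kappa_n/n)^{1/2}$ of $\bar\Pi(df)P_f(dy_1)$. The latter measure is at distance $\rho_n$ from $\bar\Pi\times P_0$. Hence $\sigma_n\ge\rho_n-(\kappa_n/n)^{1/2}$.

For the upper bound, put

$$\Lambda(df)=\prod_{i\le n,\ i\notin T}r_f(X_i)\,\Pi(df),\qquad p(f)=\prod_{i=1}^mr_f(Y_i),\qquad q(f)=\prod_{i=1}^mr_f(Z_i).$$

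The posteriors are $p\Lambda/I_n^{(1)}$ and $q\Lambda/I_n^{(2)}$, where the $I_n^{(j)}$ are the normalising constants. Their affinity is $\cos\theta$, where $\theta\in[0,\pi/2]$ is the angle between $p^{1/2}$ and $q^{1/2}$ in $L_2(\Lambda)$. The distance between two vectors is at least $\sin\theta$ times the length of either. Therefore

$$d_H^2(\Pi_n^{(1)},\Pi_n^{(2)})=2(1-\cos\theta)\le2\sin^2\theta\le\frac{2\int(p^{1/2}-q^{1/2})^2\,d\Lambda}{\max(I_n^{(1)},I_n^{(2)})}.\tag{A1}$$

Define

$$w(f,y,z)=\Big[1-\Big\{\prod_{i=1}^m\frac{f_0(y_i)f(z_i)}{f(y_i)f_0(z_i)}\Big\}^{1/2}\Big]_+,$$

with $w=0$ if the denominator vanishes. Then $0\le w\le1$ and, almost surely,

$$(p^{1/2}-q^{1/2})^2=p\,w^2(f,Y,Z)+q\,w^2(f,Z,Y).$$

Substituting in (A1), taking expectations and using the symmetry between the Bayesians, we obtain $\sigma_n^2\le4\int w^2d\nu^{(1)}$.

The integral of $w^2$ under $P_f^m\times P_0^m$ is the part of $d_H^2(P_f^m\times P_0^m,P_0^m\times P_f^m)$ contributed by the set where the first density is larger. Exchanging $y$ and $z$ shows that this is exactly half of the total. Thus $\int w^2d\bar\nu^{(1)}=H_n^2/2$. Since $w\le1$, the triangle inequality in $L_2$ gives

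$$\Big(\int w^2d\nu^{(1)}\Big)^{1/2}\le\Big(\int w^2d\bar\nu^{(1)}\Big)^{1/2}+d_H(\nu^{(1)},\bar\nu^{(1)})\le2^{-1/2}H_n+\delta_n .$$

This proves (4), and (5) follows from $H_n^2\le2m\rho_n^2$.

If $f_0\in S_K(\Pi)$ and $T$ is finite, then $\delta_n\to0$ by (3), so $\sigma_n\to0$ if and only if $\rho_n\to0$. The last assertion follows because Hellinger distance is bounded and uniformly equivalent to total variation distance. □

In the next lemma all functions of $(f,x)$ are jointly measurable, and bounds are uniform in both arguments.

**Lemma A2.** *Assume (6).*

(i) *Let $h_f(x)$ and $\tilde h_f(x)$ be bounded and nonnegative, with $(P_fh_f)(P_0\tilde h_f)\le b$ for all $f$, where $b>0$. Then, almost surely,*

$$\limsup_{n\to\infty}\frac1m\log\int\prod_{i=1}^mh_f(Y_i)\tilde h_f(Z_i)\,\Pi_n^{(1)}(df)\le\log b .$$

(ii) *If $\phi_f(x)$ is bounded, then, almost surely,*

$$\int\Big|\frac1m\sum_{i=1}^m\phi_f(Y_i)-P_f\phi_f\Big|\,\Pi_n^{(1)}(df)\to0,\qquad\int\Big|\frac1m\sum_{i=1}^m\phi_f(Z_i)-P_0\phi_f\Big|\,\Pi_n^{(1)}(df)\to0 .$$

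*The same statements hold for $\Pi_n^{(2)}$ with $Y$ and $Z$ exchanged.*

*Proof.* Put $\psi_f=h_fP_0\tilde h_f/b$. Then $P_f\psi_f\le1$ and $0\le\psi_f\le C$ for some $C>1$. Fix $\eta>0$ and set

$$\gamma=\frac{\eta^2}{C^2\log C},\qquad\beta=\min\Big(\frac{\eta^2}{C^2},\,\eta\gamma\Big),\qquad\Omega_n=\{I_n\ge e^{-n\beta}\}.$$

We claim that, for all $1\le m\le n$,

$$E\Big\{1_{\Omega_n}\int\prod_{i=1}^m\psi_f(Y_i)\,\Pi_n(df)\Big\}\le2e^{\eta m}.\tag{A2}$$

If $m>\gamma n$, then (1) bounds the left side by $e^{n\beta}\le e^{\eta m}$.

Suppose that $m\le\gamma n$. Both $\Omega_n$ and $\Pi_n$ are symmetric in $X_1,\ldots,X_n$. The expectation is therefore unchanged if the product is replaced by its average over all subsets of $m$ observations. By Maclaurin's inequality (Hardy et al., 1952, Theorem 52), this average is at most $\bar\psi_f^{\,m}$, where $\bar\psi_f=n^{-1}\sum_{i\le n}\psi_f(X_i)$. Moreover,

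$$\bar\psi_f^{\,m}\le(1+\eta)^m+C^m1\{\bar\psi_f>1+\eta\}.$$

Hoeffding's inequality gives $P_f^n(\bar\psi_f>1+\eta)\le\exp(-2n\eta^2/C^2)$. By (1), the second term contributes at most

$$C^{\gamma n}e^{n\beta}\exp(-2n\eta^2/C^2)\le1 .$$

This proves (A2).

Let $W_n$ be the integral in (i). Integrating out $Z$ and using (A2) gives $E(1_{\Omega_n}W_n)\le2b^me^{\eta m}$. By Markov's inequality,

$$\mathrm{pr}(\Omega_n\cap\{W_n>b^me^{2\eta m}\})\le2e^{-\eta m}.$$

The right side is summable in $n$ by (6). The Borel–Cantelli lemma and (2) show that the upper limit in (i) is at most $\log b+2\eta$. Letting $\eta\downarrow0$ along a sequence proves (i).

For (ii) we may assume $|\phi_f|\le1$. Write $\Delta_f=m^{-1}\sum_i\phi_f(Y_i)-P_f\phi_f$, and fix $t>0$. By Hoeffding's lemma, (i) applies with $h_f=\exp\{\pm t(\phi_f-P_f\phi_f)\}$, $\tilde h_f=1$ and $b=e^{t^2/2}$. Jensen's inequality then gives

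$$t\int|\Delta_f|\,\Pi_n^{(1)}(df)\le\frac1m\log\int(e^{tm\Delta_f}+e^{-tm\Delta_f})\,\Pi_n^{(1)}(df)\le\frac{t^2}2+o(1).$$

Divide by $t$ and let $t\downarrow0$ along a sequence. The second limit follows in the same way from $h_f=1$ and $\tilde h_f=\exp\{\pm t(\phi_f-P_0\phi_f)\}$. The statements for $\Pi_n^{(2)}$ follow by symmetry. □

*Proof of Theorem* 2. For part (a), let $L(f)=\sum_{i=1}^m\{\ell_f(Z_i)-\ell_f(Y_i)\}$, a bounded function of $f$. The variational inequality for the Kullback–Leibler divergence states that

$$D_K(\Pi_n^{(2)},\Pi_n^{(1)})\ge\int L\,d\Pi_n^{(2)}-\log\int e^L\,d\Pi_n^{(1)}.\tag{A3}$$

By Lemma A2(ii) for the second posterior, the first term on the right is $m\int J_M\,d\Pi_n^{(2)}+o(m)$, almost surely.

For the second term we use the pointwise inequality

$$fe^{-\ell_f}+f_0e^{\ell_f}\le f+f_0 .$$

Where $f$ and $f_0$ are positive, the convex function $x\mapsto fe^{-x}+f_0e^x$ equals $f+f_0$ at $0$ and at $\log r_f$, and $\ell_f$ lies between these points. Where either density vanishes, the inequality is immediate. Hence $P_fe^{-\ell_f}+P_0e^{\ell_f}\le2$, and so $(P_fe^{-\ell_f})(P_0e^{\ell_f})\le1$. Lemma A2(i), applied to each posterior, gives

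$$\log\int e^L\,d\Pi_n^{(1)}\le o(m),\qquad\log\int e^{-L}\,d\Pi_n^{(2)}\le o(m),\tag{A4}$$

almost surely. The first of these bounds proves (8).

Under the boundedness assumption, Fubini's theorem shows that, almost surely, $\ell_f=\log r_f$ at every observation for $\Pi$-almost every $f$. Then

$$\frac{d\Pi_n^{(2)}}{d\Pi_n^{(1)}}=\frac{e^L}{\int e^Ld\Pi_n^{(1)}}.$$

Thus (A3) is an equality, and the two logarithms in (A4) sum to zero. Both are therefore $o(m)$, which completes part (a).

For part (b), fix $C>1$ and let $c_f$ be $r_f^{1/2}$ truncated to $[1/C,C]$. Since $c_f\le r_f^{1/2}+1/C$ and $1/c_f\le r_f^{-1/2}+1/C$,

$$P_0c_f\le a(f)+1/C,\qquad P_f(1/c_f)\le a(f)+1/C .$$

Put $V(f)=\prod_{i=1}^mc_f(Z_i)/c_f(Y_i)$. Then

$$\begin{aligned}(\Pi_n^{(1)}\wedge\Pi_n^{(2)})(A_\varepsilon^c)&\le\Pi_n^{(1)}(A_\varepsilon^c\cap\{V\ge1\})+\Pi_n^{(2)}(A_\varepsilon^c\cap\{V<1\})\\&\le\int_{A_\varepsilon^c}V\,d\Pi_n^{(1)}+\int_{A_\varepsilon^c}V^{-1}\,d\Pi_n^{(2)}.\end{aligned}$$

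Lemma A2(i) applies to each of the last two integrals, with $h_f=1\{f\in A_\varepsilon^c\}/c_f$, $\tilde h_f=c_f$ and $b=(1-\varepsilon^2/2+1/C)^2$. Letting $C\to\infty$ along the integers proves (9). □

*Proof of Theorem* 3. For $u,v\ge0$, let $\tau(u,v)=|u-v|/(u+v)$ and $\phi(u)=(u-1)/(u+1)$. Then

$$\tfrac12\{\phi(u)-\phi(v)\}\le\tau(u,v)\le|\phi(u)|+|\phi(v)|.\tag{A5}$$

The first inequality holds because its left side is $(u-v)/\{(1+u)(1+v)\}$. For positive arguments, the second follows from $\tau(u,v)=\tanh(|\log u-\log v|/2)$ and the subadditivity of $\tanh$ on $[0,\infty)$. It is immediate if either argument is zero.

Put $\phi_f=\phi(r_f)$, with $\phi(\infty)=1$. Thus $\phi_f=(f-f_0)/(f+f_0)$ wherever $f+f_0>0$. Since $P_f\phi_f+P_0\phi_f=0$, (7) gives

$$P_f\phi_f=-P_0\phi_f=\frac12\int\frac{(f-f_0)^2}{f+f_0}\,d\lambda\ge\frac12d_H^2(f,f_0).$$

Also $P_f|\phi_f|+P_0|\phi_f|=\|f-f_0\|_1\le2d_H(f,f_0)$.

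The integrand of $S_n$ is $\tau\{r_f(Y_i),r_g(Y_i)\}$. Apply (A5), average over $i$ and integrate. By Lemma A2(ii), the averages over $Y$ can be replaced, with error $o(1)$, by $P_f$-means under $\Pi_n^{(1)}$ and by $P_0$-means under $\Pi_n^{(2)}$. This proves (10). The equivalence follows because $d_H$ is bounded and each sequence $(\Pi_n^{(j)})$ has the same law as $(\Pi_n)$.

The upper bound in (11) is the triangle inequality. For the lower bound, let $B_g=\{x:g(x)>f_0(x)\}$, so that

$$\|f-g\|_1\ge2\{P_g(B_g)-P_f(B_g)\}=\|g-f_0\|_1-2\{P_f(B_g)-P_0(B_g)\}.\tag{A6}$$

Fix $\eta>0$, and let $N(g)$ be the proportion of $Y_1,\ldots,Y_m$ lying in $B_g$. If $P_f(B_g)-P_0(B_g)>2\eta$, then either $N(g)>P_0(B_g)+\eta$ or $N(g)<P_f(B_g)-\eta$. The $\Pi_n^{(1)}\times\Pi_n^{(2)}$-probability of such pairs $(f,g)$ is therefore at most $\xi_n+\zeta_n/I_n$, where

$$\xi_n=\Pi_n^{(2)}\{g:N(g)>P_0(B_g)+\eta\},$$

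$$\zeta_n=\iint1\{N(g)<P_f(B_g)-\eta\}\,R_n(f)\,\Pi(df)\,\Pi_n^{(2)}(dg).$$

Condition on the second sample. It determines $\Pi_n^{(2)}$ and the measure $\Lambda$ from the proof of Theorem 1, and it is independent of $Y$. Hoeffding's inequality, under $P_0^m$ and $P_f^m$ respectively, gives

$$E\xi_n\le e^{-2m\eta^2},\qquad E\zeta_n\le e^{-2m\eta^2}E\Lambda(\mathbb F)\le e^{-2m\eta^2}.$$

By Markov's inequality and the Borel–Cantelli lemma, both variables are at most $e^{-m\eta^2}$ for all large $n$, almost surely. Since $\liminf m/n>0$, (2) gives $\xi_n+\zeta_n/I_n\to0$. It follows from (A6) that

$$G_n\ge\int\|g-f_0\|_1\,\Pi_n^{(2)}(dg)-4\eta-o(1).$$

Let $\eta\downarrow0$ along a sequence and exchange the two Bayesians to obtain (11). The equivalence follows as in part (a). □
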